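\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.0in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\curl}{\operatorname{curl}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Nudging with Piecewise Linear Interpolation Can Be Unstable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 65M12; Secondary 35Q30, 65M60}
\keywords{Nudging, CDA, interpolation, instability, predictability horizon}

\begin{abstract}
A nudged semi-implicit time step cannot increase the error if the observation operator is nonnegative. The usual finite element interpolants are not nonnegative, and we show that this matters. Consider piecewise linear nodal interpolation on a fine uniform refinement of any triangulated polygon whose triangles are not all equilateral. Let $H$ be the spacing, $\chi$ the nudging parameter and $\nu$ the viscosity. Once $\chi H^2/\nu$ exceeds a constant, nudging with exact data makes a fluid at rest linearly unstable, with at least $cH^{-2}$ modes growing at rate at least $c\chi$. For every regular true flow and generic initial error, the predictability horizon is $O(1/\chi)$ as $\chi\to\infty$. On periodic meshes the linear instability also occurs for Scott--Zhang interpolation, and it never occurs for bilinear interpolation.
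\end{abstract}
\maketitle

\section{Introduction}

Nudging, or continuous data assimilation (CDA), recovers a solution of the Navier--Stokes equations (NSE)
\begin{equation}\label{NSE}
u_t+u\cdot\nabla u-\nu\Delta u+\nabla p=f,\qquad \nabla\cdot u=0,
\end{equation}
from observations with spacing $H$. The observations are interpolated to a velocity $I_Hu$, a parameter $\chi>0$ is selected, and one solves
\begin{equation}\label{CDA}
v_t+v\cdot\nabla v-\nu\Delta v+\nabla q=f+\chi I_H(u-v),\qquad \nabla\cdot v=0.
\end{equation}
Azouani, Olson and Titi \cite{AOT} proved in 2D that $u-v$ decays exponentially if $\chi$ is large and
\[
\mu:=\chi H^2/\nu
\]
is at most a constant determined by $I_H$. Jiang, Layton, Nechingal Raghunathan and Yang \cite{JLRY}, extending \cite{CFL}, showed that a nudged semi-implicit step never has larger error than the step without data. They need no condition on $H$ or $\chi$. Their one hypothesis on the observations is
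\begin{equation}\label{sign}
(I_H\phi,\phi)\ge0\qquad\text{for all }\phi .
\end{equation}

A projection satisfies \eqref{sign} only when it is orthogonal. This excludes nodal interpolation, which is the obvious way to use point measurements. It also excludes the Scott--Zhang interpolant \cite{SZ}, which \cite{JLRY} admits only in a symmetrized nudging term. The loss of \eqref{sign} could be harmless, since a projection has only the eigenvalues $0$ and $1$. We therefore ask:

\begin{center}
\emph{Is nudging with a standard finite element interpolant at least stable for every $\chi$?}
\end{center}

Earlier work points both ways. In \cite{AOT} the bound on $\mu$ is attributed to ``spill over'' into fine scales. Gesho, Olson and Titi \cite{GOT} saw synchronization fail at large $\chi$ in computations with very sparse nodal data. On the other hand, Larios, Rebholz and Zerfas \cite[Remark 3.8]{LRZ} saw no need for an upper bound in their tests. Garc\'ia-Archilla, Novo and Titi \cite{GNT} removed it for the symmetrized term $\chi(I_H\,\cdot,I_H\,\cdot)$; see also \cite{DLR}. For spectral projections the limit $\chi\to\infty$ exists \cite{CFMV,C}. The rigorous failures of nudging in \cite{TV} concern non-dissipative equations. We know of no earlier proof that a standard interpolant makes \eqref{CDA} unstable.

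We prove that for piecewise linear interpolation the answer is no, even when $u=0$ and $f=0$. The results are for fine, uniformly refined triangular meshes, and for nodal interpolation they require a triangle that is not equilateral. The cause is the pressure: $I_H$ followed by the projection onto divergence free fields has eigenvalues with \emph{negative} real part. On the usual periodic mesh of halved squares, $32$ to a side, $\mu\ge3\cdot10^4$ is enough for instability. Bilinear interpolation of the same data has no growing mode for any $\chi$.

Section \ref{s2} states the results. Section \ref{s3} proves them in the periodic case, where the mechanism is easiest to see. Section \ref{s4} treats no-slip boundaries and Section \ref{s5} the nonlinear equations. Section \ref{s6} works out the explicit threshold, and Section \ref{s7} lists what remains open.

\section{Formulating the Results}\label{s2}

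We work in two dimensions. The $L^2$ norm and inner product are $\|\cdot\|$ and $(\cdot,\cdot)$. Let $P$ be the Leray projection, $A$ the Stokes operator, and $V$ the space of divergence free $H^1$ fields satisfying the boundary condition. Call $s\in\mathbb C$ a \emph{growth rate} if
\begin{equation}\label{eig}
sw+\nu Aw+\chi PI_Hw=0\qquad\text{for some }0\ne w\in D(A).
\end{equation}
Then $e^{st}w$ solves the error equation linearized about a fluid at rest. If $\chi=0$ or \eqref{sign} holds, all growth rates have $\re s\le0$. Throughout, $H=1/n$ with $n$ an integer.

\subsection{Periodic meshes}
Fix a triangle with edge vectors $d_1+d_2+d_3=0$ and let $\Lambda=\Z d_1+\Z d_2$. Triangulate the torus $\R^2/\Lambda$ with nodes $x_j\in H\Lambda$ and edges $\pm Hd_i$. Let $\varphi_j$ be the hat functions. A sensor is a compactly supported, finite, real measure $\ell$ of total mass one, and
\[
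I_Hw=\sum_j\Big(\int w(x_j+Hx)\,d\ell(x)\Big)\varphi_j .
\]
Nodal interpolation is the case $\ell=\delta_0$. Scott--Zhang interpolation has this form when the averaging edge or triangle is chosen in the same way at every node, which we assume.

Let $m^{(i)}$ be a vector orthogonal to $d_i$ whose inner products with the other two edges are $\pm2\pi$. Let $B$ be the $1$-periodic function equal to $t^2-t+\frac16$ on $[0,1]$, and set
\begin{equation}\label{gamma}
\gamma_i=\frac12\int B\Big(\frac{m^{(i)}\cdot x}{2\pi}\Big)\,d\ell(x),\qquad i=1,2,3.
\end{equation}

\begin{theorem}\label{T1}
Suppose the three numbers $\gamma_i/|d_i|^2$ are not all equal. Then there are $c,H_0,\mu_0>0$, depending only on the triangle and on $\ell$, such that some growth rate has $\re s\ge c\chi$ whenever $H\le H_0$ and $\mu\ge\mu_0$.

The hypothesis holds for nodal interpolation if the triangle is not equilateral. It holds for edge based and for triangle based Scott--Zhang interpolation whatever the triangle.
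\end{theorem}

The semi-implicit step studied in \cite{JLRY} is
\begin{equation}\label{step}
\frac{v^{\rm new}-v^{\rm old}}{\Delta t}+P(v^{\rm old}\cdot\nabla v^{\rm old})+\nu Av^{\rm new}=Pf+\chi PI_H(u-v^{\rm new}).
\end{equation}
It has a unique solution in $D(A)$ only if $1/\Delta t$ is not a growth rate.

\begin{theorem}\label{T2}
\textup{(a)} Use nodal interpolation on a periodic mesh that is not equilateral. There is $H_0>0$ such that, for all $H\le H_0$, $\nu>0$ and $\Delta t>0$, the step \eqref{step} fails to be uniquely solvable for some $\chi>0$.

\textup{(b)} For bilinear nodal interpolation on a periodic uniform rectangular grid, no growth rate has positive real part, whatever $H$, $\nu$ and $\chi$.
\end{theorem}

\subsection{No-slip boundaries}
Let $\Omega$ be a bounded Lipschitz polygon with a conforming triangulation $\mathcal T$. Divide each triangle into $n^2$ congruent ones by lines parallel to its sides. Let $x_1,\dots,x_N$ be the interior nodes of this mesh and let $I_Hw=\sum_jw(x_j)\varphi_j$.

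\begin{theorem}\label{T3}
Suppose some triangle of $\mathcal T$ is not equilateral. There are $c,H_0,\mu_0>0$, depending only on $\mathcal T$, with the following property. If $H\le H_0$ and $\mu\ge\mu_0$, then at least $cH^{-2}$ growth rates, counted with algebraic multiplicity, satisfy $\re s\ge c\chi$.
\end{theorem}

The scaling of this threshold is sharp. On a convex polygon, $\|w-I_Hw\|\le C_0H^2\|Aw\|$. Testing \eqref{eig} with $Aw$, as in \cite{AOT}, then gives $\re s\le-\chi$ whenever $\mu\le1/C_0$.

The last theorem concerns the nonlinear equations and a general true flow. A \emph{solution} of \eqref{CDA} means a Leray--Hopf solution that is continuous in $\Omega$ at each time and whose nodal values are continuous in time. Given a tolerance, the predictability horizon $T_P$ is the infimum of the times at which $\|u-v\|$ exceeds it.

\begin{theorem}\label{T4}
Let $\mathcal T$ be as in Theorem \ref{T3}. The constants $c,H_0$ there can be chosen so that, for each $H\le H_0$, some nonzero linear functional $\mathcal L$ of the nodal values has the following property. Let $\nu>0$, $f\in L^\infty(0,1;W^{1,\infty})$ and $u(0),v(0)\in V\cap W^{1,\infty}$, with $\mathcal L(u(0)-v(0))\ne0$. Then there is $a>0$ such that, for each $\tau>0$ and all sufficiently large $\chi$, \eqref{CDA} has a solution on $[0,\tau/\chi]$ and every such solution satisfies
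\[
\|u(\tau/\chi)-v(\tau/\chi)\|\ge a\,e^{c\tau}.
\]
In particular, $T_P=O(1/\chi)$ as $\chi\to\infty$ for every tolerance, however large.
\end{theorem}

Smooth, compactly supported, divergence free fields take arbitrary values at the nodes. The condition on $v(0)$ is therefore open and dense in $V\cap W^{1,\infty}$. For comparison, if $u=0$, $f=0$ and the tolerance exceeds $\|v(0)\|$, the forecast made without data has $T_P=\infty$.

\section{Proof of Theorems \ref{T1} and \ref{T2}}\label{s3}

Dilate space by $n$, so that the nodes are the points of $\Lambda$, and put $s=\chi z$. Writing $I$ for the dilated interpolant, \eqref{eig} becomes
\begin{equation}\label{scaled}
zw+\mu^{-1}Aw+PIw=0 .
\end{equation}
For a wave vector $k$ write $k_i=k\cdot d_i$, so that $k_1+k_2+k_3=0$. The dual lattice is $\Lambda^*=\{m:m_i\in2\pi\Z\}$. The symbol of $P$ is $\Pi(k)=1-kk^T/|k|^2$, with $\Pi(0)=1$. Put $\hat\ell(k)=\int e^{ik\cdot x}d\ell$, which is bounded and Lipschitz.

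The hat function is a box spline \cite{BHR}. Its Fourier transform, divided by the area of a cell of $\Lambda$, is
\begin{equation}\label{box}
\hat\varphi(k)=\prod_{i=1}^3\frac{\sin(k_i/2)}{k_i/2}.
\end{equation}
The two largest $|k_i|$ are comparable to $|k|$, so $|\hat\varphi(k)|\le C(1+|k|)^{-2}(1+\min_i|k_i|)^{-1}$. Hence $\sum_{m\in\Lambda^*}|\hat\varphi(\theta+m)|$ converges, uniformly for bounded $\theta$.

\begin{lemma}\label{bloch}
Let $\re z>0$. Then $\chi z$ is a growth rate if and only if $1+M(\theta,z)$ is singular for some $\theta\in n^{-1}\Lambda^*$, where
\[
M(\theta,z)=\sum_{k\in\theta+\Lambda^*}\frac{\hat\ell(k)\hat\varphi(k)}{z+|k|^2/\mu}\,\Pi(k).
\]
\end{lemma}

\begin{proof}
Equation \eqref{scaled} commutes with translations by $\Lambda$. We may thus take $w=\sum_{k\in\theta+\Lambda^*}w_ke^{ik\cdot x}$ with $\theta\in n^{-1}\Lambda^*$. The sensor at $x_j$ reads $e^{i\theta\cdot x_j}y$, where $y=\sum\hat\ell(k)w_k$. By Poisson summation, $Iw=\sum\hat\varphi(k)\,y\,e^{ik\cdot x}$. So \eqref{scaled} says
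\[
w_k=-\frac{\hat\varphi(k)}{z+|k|^2/\mu}\,\Pi(k)y .
\]
A nonzero solution gives $y\ne0$ and $y=-My$. Conversely, for such a $y$ the formula defines a nonzero solution in $D(A)$.
\end{proof}

The term $k=\theta$ of $M$ annihilates the vector $\theta$, because the pressure absorbs a gradient. In that direction the sign of the feedback is decided by the aliases $k=\theta+m$, $m\ne0$. The next lemma computes it.

\begin{lemma}\label{alias}
Let $a(k)$ be bounded and Lipschitz outside each neighborhood of $0$. Put
\[
S_a(\theta)=\sum_{0\ne m\in\Lambda^*}(a\hat\varphi\Pi)(\theta+m),\qquad
\gamma_i(a)=\sum_{j\ne0}\frac{a(jm^{(i)})}{(2\pi j)^2},\qquad
b=\sum_{i=1}^3\frac{\gamma_i(a)}{|d_i|^2}\,d_i .
\]
As $\theta\to0$, we have $S_a(\theta)=O(|\theta|^2)$ and
\[
\theta^TS_a(\theta)\theta=Q(\theta)+O(|\theta|^5),\qquad Q(\theta):=-\theta_1\theta_2\theta_3\,(b\cdot\theta).
\]
If the numbers $\gamma_i(a)/|d_i|^2$ are real and not all equal, the quartic $Q$ takes negative values.
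\end{lemma}

\begin{proof}
Adding $m$ to $\theta$ multiplies the sines in \eqref{box} by signs. Their product is $1$, since $m_1+m_2+m_3=0$. Therefore, for small $\theta$,
\[
\hat\varphi(\theta+m)=\hat\varphi(\theta)\prod_{i:\,m_i\ne0}\frac{\theta_i}{\theta_i+m_i}.
\]
The terms with $m_1m_2m_3\ne0$ contribute $O(|\theta|^3)$ to $S_a$, as $\sum|m_1m_2m_3|^{-1}<\infty$. The other terms have $m=jm^{(i)}$ with $j\ne0$. For $i=1$,
\[
(a\hat\varphi\Pi)(\theta+jm^{(1)})=-a(jm^{(1)})\,\frac{\theta_2\theta_3}{(2\pi j)^2}\,\frac{d_1d_1^T}{|d_1|^2}+O(|\theta|^3/j^2),
\]
and likewise for $i=2,3$. Summing gives both expansions.

The only linear relation among the $d_i$ is $d_1+d_2+d_3=0$. So $b\ne0$ when its three coefficients are not all equal. Choose $d_i$ not parallel to $b$. Then $\theta_i$ is a simple factor of $Q$, and $Q$ changes sign across the line $\theta_i=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
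Since $B(t)=2\sum_{j\ne0}e^{2\pi ijt}/(2\pi j)^2$, we have $\gamma_i(\hat\ell)=\gamma_i$. Define
\begin{equation}\label{symbol}
G(\theta)=\sum_{k\in\theta+\Lambda^*}(\hat\ell\hat\varphi\Pi)(k)=(1+O(|\theta|))\,\Pi(\theta)+S_{\hat\ell}(\theta).
\end{equation}
In the orthonormal basis $\theta/|\theta|$, $\theta^\perp/|\theta|$, Lemma \ref{alias} gives
\[
G(\theta)=\begin{pmatrix}Q(\theta)/|\theta|^2+O(|\theta|^3)&O(|\theta|^2)\\ O(|\theta|^2)&1+O(|\theta|)\end{pmatrix}.
\]
One eigenvalue is thus $Q(\theta)/|\theta|^2+O(|\theta|^3)$. Fix a small $\theta_0\ne0$ at which this eigenvalue $\lambda_0$ has real part $-2c<0$.

Near $(\theta_0,-\lambda_0,0)$ the matrix $M$ is continuous in $(\theta,z,1/\mu)$, by dominated convergence, and holomorphic in $z$. At $1/\mu=0$ it equals $G(\theta)/z$. By Rouch\'e's theorem, $\det(1+M)$ has a zero with $|z+\lambda_0|<c$ for all $\mu\ge\mu_0$ and all $\theta$ in a fixed disc about $\theta_0$. This disc meets $n^{-1}\Lambda^*$ for all large $n$, and Lemma \ref{bloch} applies.

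It remains to evaluate \eqref{gamma}.
\begin{itemize}
\item For nodal interpolation, $\gamma_1=\gamma_2=\gamma_3=\frac1{12}$.
\item The Scott--Zhang sensor on an edge parallel to $d_1$ reads $\int_0^1(4-6t)\,w(\pm td_1)\,dt$. As $B$ is even and is orthogonal to linear functions on $[0,1]$, we get $(\gamma_i)=(\frac1{12},0,0)$.
\item The Scott--Zhang sensor on a triangle $K$ has density $3(4\lambda_1-1)/|K|$. Here $\lambda_i$ is the barycentric coordinate vanishing on the side parallel to $d_i$, numbered so that $\lambda_1=1$ at the node. On $K$, $m^{(i)}\cdot x/2\pi\equiv\pm\lambda_i$ modulo $1$. The sensor assigns to $\lambda_1,\lambda_1^2,\lambda_2,\lambda_2^2$ the values $1,\frac7{10},0,-\frac1{10}$. Hence $(\gamma_i)=(-\frac1{15},\frac1{30},\frac1{30})$.
\end{itemize}
In the first case the $\gamma_i/|d_i|^2$ coincide only for an equilateral triangle. In the other two they never all coincide.
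\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
(a) For $t\in[0,1]$ let $a_t(k)=(1-t+t|k|^2)^{-1}$. The length $|m^{(i)}|$ is proportional to $|d_i|$, so $\gamma_i(a_t)/|d_i|^2$ is a strictly decreasing function of $|d_i|$. These three numbers are therefore not all equal.

By Lemma \ref{alias} and continuity, each point of $[0,1]$ has a neighborhood on which $\theta^TS_{a_t}(\theta)\theta<0$ for all $\theta$ in a fixed disc disjoint from $\Lambda^*$. Finitely many such neighborhoods cover $[0,1]$. Choose $H_0$ so that each of the corresponding discs meets $n^{-1}\Lambda^*$ when $H\le H_0$.

Given $H,\nu,\Delta t$, put $\beta=1/\Delta t+\nu/H^2$ and $t=\nu/(\beta H^2)$. Then
\[
M\Big(\theta,\frac1{\chi\Delta t}\Big)=\frac\chi\beta\Big[(a_t\hat\varphi\Pi)(\theta)+S_{a_t}(\theta)\Big].
\]
The bracket is real, symmetric and independent of $\chi$. Since $\Pi(\theta)\theta=0$, it has a negative eigenvalue for some $\theta\in n^{-1}\Lambda^*$. So $1+M$ is singular for some $\chi>0$, and then $1/\Delta t$ is a growth rate.

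(b) Lemma \ref{bloch} holds with the same proof, now with $\hat\ell=1$ and
$\hat\varphi(k)=\prod_{i=1}^2\big(\sin(k_i/2)/(k_i/2)\big)^2\ge0$. For $\re z>0$, every term of $y^*My$ has nonnegative real part. Hence $1+M$ is invertible.
\end{proof}

\section{No-slip case}\label{s4}

Fourier analysis no longer diagonalizes the problem. The operator is not normal, so approximate eigenfunctions would not prove that there are eigenvalues nearby. We count zeros of a determinant instead. The principle that a perturbation of small Frobenius norm preserves the eigenvalue distribution of Hermitian matrices is known; see \cite{GS,BS}. Here the perturbation also depends on the spectral parameter.

Dilate $\Omega$ to $\Omega_n=n\Omega$. The mesh triangles are then congruent to those of $\mathcal T$, and \eqref{eig} again takes the form \eqref{scaled}. In this section constants depend only on $\mathcal T$. Discs of a fixed radius $r_0$ about the interior nodes are disjoint and lie in $\Omega_n$. Write $I=\Phi E$, where
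\[
Ew=(w(x_j))_{j\le N},\qquad \Phi y=\sum_jy_j\varphi_j .
\]
For $\re\delta\ge0$ define the $2N\times2N$ matrix
\[
G_n(\delta)=E(1+\delta A)^{-1}P\Phi .
\]
We use $|\cdot|$ for Euclidean and operator norms and $|\cdot|_F$ for the Frobenius norm.

\begin{lemma}\label{interior}
Let $\re\delta\ge0$ and let $d\in L^2(D_r)$ satisfy $\Delta(1-\delta\Delta)d=0$ in the disc $D_r=\{|x|<r\}$. Then $|d(0)|\le Cr^{-1}\|d\|_{L^2(D_r)}$, with $C$ independent of $\delta$ and $r$.
\end{lemma}

\begin{proof}
By scaling take $r=1$. The function $d$ is smooth and $h=d-\delta\Delta d$ is harmonic. Use the mean value property with a smooth radial weight and move $\Delta$ onto the weight. This gives $|h|\le C(1+|\delta|)\|d\|$ on $D_{1/2}$.

If $|\delta|\ge1$, then $\Delta d=(d-h)/\delta$ has norm at most $C\|d\|$ in $L^2(D_{1/2})$. The interior $H^2$ estimate gives the claim.

If $0<|\delta|<1$, then $g=d-h$ satisfies $\Delta g=g/\delta$. Thus $\Delta|g|^2=2|\nabla g|^2+2\re(1/\delta)|g|^2\ge0$, and $|g(0)|\le C\|g\|_{L^2(D_{1/2})}\le C\|d\|$. If $\delta=0$, then $d=h$.
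\end{proof}

For $K\in\mathcal T$ let $G_K(\theta)$ be the matrix \eqref{symbol} for the lattice generated by $K$, with $\hat\ell=1$. It is real and symmetric. Define a compactly supported positive measure $\sigma$ on $\R$ by
\[
\int\psi\,d\sigma=\frac12\sum_{K\in\mathcal T}\big(\text{mean over }\theta\text{ of }\tr\psi(G_K(\theta))\big).
\]

\begin{lemma}\label{toeplitz}
For $\re\delta\ge0$ we have $G_n(\delta)=T_n+R_n(\delta)$, where $T_n$ is Hermitian and independent of $\delta$, and
\[
|T_n|,\ |R_n(\delta)|\le C_*,\qquad |R_n(\delta)|_F\le C\big(n^{1/2}+n|\delta|^{1/10}\big).
\]
The eigenvalue counting measure of $T_n$, divided by $n^2$, converges weakly to $\sigma$.
\end{lemma}

\begin{proof}
Let $\rho_j$ be the distance from $x_j$ to the edges of the large triangles $nK$, $K\in\mathcal T$. At most $Cn$ nodes have $\rho_j$ in any given unit interval, so
\begin{equation}\label{count}
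\sum_j(1+\rho_j)^{-2}\le Cn .
\end{equation}
Extend $\Phi y$ by zero, and let $\Pi$ also denote the Leray projection on $\R^2$.

\emph{Removing the boundary.} In $\Omega_n$ put $d=(1+\delta A)^{-1}P\Phi y-(1-\delta\Delta)^{-1}\Pi\Phi y$. Both resolvents are contractions, so $\|d\|\le C|y|$. The field $(1-\delta\Delta)d$ is a divergence free gradient, hence harmonic.

Lemma \ref{interior} on the disjoint discs of radius $r_0$ gives $|Ed|\le C|y|$. On the largest disc about $x_j$ in $\Omega_n$ it gives $|d(x_j)|\le C|y|/(1+\rho_j)$. This bounds the rows of the matrix $y\mapsto Ed$. By \eqref{count}, its Frobenius norm is at most $Cn^{1/2}$.

\emph{Removing the viscosity.} The gradient $g$ of $\Phi y$ is piecewise constant, and $\|g(\cdot+h)-g\|^2\le C\min(|h|,1)|y|^2$. Hence $\|\Phi y\|_{H^{7/5}(\R^2)}\le C|y|$. Sobolev embedding on the disjoint discs gives $|Ew|\le C\|w\|_{H^{6/5}(\R^2)}$. Moreover,
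\[
\big|(1+\delta|k|^2)^{-1}-1\big|\le\min(1,|\delta||k|^2)\le|\delta|^{1/10}|k|^{1/5}.
\]
So $E\Pi\Phi$ is bounded, and it differs from $E(1-\delta\Delta)^{-1}\Pi\Phi$ by at most $C\min(1,|\delta|^{1/10})$ in operator norm. Since $N\le Cn^2$, the difference is at most $Cn|\delta|^{1/10}$ in Frobenius norm.

\emph{Separating the triangles.} Away from the origin the kernel of $\Pi$ is $O(|x|^{-2})$. The $(i,j)$ block of $E\Pi\Phi$ is therefore $O((1+|x_i-x_j|)^{-2})$. Define $T_n$ by keeping this block if $x_i$ and $x_j$ are interior to the same $nK$, and replacing it by zero otherwise. A discarded block has $|x_i-x_j|\ge\rho_i$. Thus
\[
|E\Pi\Phi-T_n|_F^2\le C\sum_i(1+\rho_i)^{-2}\le Cn .
\]

Let $L$ be the operator $E\Pi\Phi$ on the infinite mesh generated by $K$. It is a discrete convolution with symbol $G_K$, so it is bounded and self-adjoint. The part of $T_n$ belonging to $K$ is $JLJ$, where $J$ restricts to the $(n-1)(n-2)/2$ nodes interior to $nK$. This proves that $T_n$ is Hermitian and completes the norm bounds.

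The same count gives $|(1-J)LJ|_F\le Cn^{1/2}$. For each fixed $p$, telescoping then gives $|JL^pJ-(JLJ)^p|_F=O(n^{1/2})$, so the two traces differ by $O(n^{3/2})$. Each diagonal block of $L^p$ is the mean of $G_K^p$. Hence $n^{-2}\tr T_n^p\to\int\lambda^p\,d\sigma$ for every $p$, which gives the weak convergence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
For $\re z>0$ put
\[
F_n(z)=\det\Big(1+\frac1z\,G_n\Big(\frac1{\mu z}\Big)\Big)=\det\big(1+E(z+\mu^{-1}A)^{-1}P\Phi\big).
\]
By interior regularity, $P\Phi E$ is an $A$-bounded operator of finite rank, and $F_n$ is its perturbation determinant. By the Weinstein--Aronszajn formula \cite[Section IV.6]{K}, the order of a zero $z$ of $F_n$ is the algebraic multiplicity of the growth rate $\chi z$. We also allow $\mu=\infty$, for which $F_n(z)=\det(1+G_n(0)/z)$.

Take any sequence along which $n\to\infty$ and $\mu\to\infty$. The functions $U_n=n^{-2}\log|F_n|$ are subharmonic in the half plane $\re z>0$, and $U_n\le C\log(1+C/|z|)$. We claim that they converge in $L^1_{\rm loc}$ to
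\[
U(z)=\int\log|1+\lambda/z|\,d\sigma(\lambda).
\]

Let $\mathcal O$ be the half plane with the segment $(0,C_*]$ removed. It is connected, and $U$ is harmonic on it. For $z\in\mathcal O$,
\[
F_n(z)=\det(1+T_n/z)\,\det(1+X_n),\qquad X_n=(z+T_n)^{-1}R_n\Big(\frac1{\mu z}\Big).
\]
By Lemma \ref{toeplitz}, $n^{-2}\log|\det(1+T_n/z)|\to U(z)$, and the trace norm of $X_n$ satisfies $|X_n|_1\le Cn|X_n|_F=o(n^2)$. Since $\log|\det(1+X_n)|\le|X_n|_1$, we get $\limsup U_n\le U$ on $\mathcal O$. If $|z|>3C_*$, then $|X_n|\le\frac12$ and $\log|\det(1+X_n)|\ge-2|X_n|_1$. For these $z$, therefore, $U_n(z)\to U(z)$.

We use the compactness theorem \cite[Theorem 4.1.9]{H}. On a connected open set, a sequence of subharmonic functions that is locally uniformly bounded above either tends to $-\infty$ locally uniformly, or has a subsequence converging in $L^1_{\rm loc}$ to a subharmonic function. The first alternative is excluded for every subsequence of $U_n$. Any limit $W$ satisfies $W\le U$ on $\mathcal O$, with equality for $|z|>3C_*$. The strong maximum principle gives $W=U$ on $\mathcal O$. This proves the claim.

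Now apply $\Delta/2\pi$. The zero counting measure of $F_n$, divided by $n^2$, converges in distributions on the half plane to the image of $\sigma$ under $\lambda\mapsto-\lambda$.

If $K$ is not equilateral, Section \ref{s3} shows that $G_K(\theta)$ has a negative eigenvalue for an open set of $\theta$. So $\sigma([-C_*,-2c])>c$ for some $c>0$. Test with a cutoff that equals $1$ on $[2c,C_*]$ and is supported in $\re z>c$. Eventually $F_n$ has more than $cn^2$ zeros with $\re z>c$. The sequence was arbitrary, so this holds for all $n\ge n_0$ and all $\mu\in[\mu_0,\infty]$.
\end{proof}

The matrix $G_n(0)$ is unchanged by the dilation. The case $\mu=\infty$ therefore gives, on $\Omega$ itself and for $H\le H_0$:
\begin{equation}\label{neg}
G:=EP\Phi\ \text{ has an eigenvalue with real part less than }-c .
\end{equation}
Without the pressure this matrix would be $E\Phi$, the identity.

\section{Nonlinear case}\label{s5}

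We return to $\Omega$ and fix the mesh, $\nu$, $f$ and the initial data as in Theorem \ref{T4}. On times of order $1/\chi$ the nudging term acts as an impulse. The next lemma shows that convection and viscosity have almost no effect on the nodal values during it. Its proof follows the interior regularity method of Serrin \cite{Se}, in the critical case treated by Struwe \cite{St}.

\begin{lemma}\label{impulse}
For each $R>0$ there is a nondecreasing function $\kappa$ with $\kappa(0+)=0$ and the following property. Let $T\le1$ and $g\in C([0,T];\R^{2N})$ with $\int_0^T|g|\le R$. Let $v$ be the Leray--Hopf solution of the NSE with the given initial value and force $f+\Phi g$. Then $v(t)$ is continuous in $\Omega$, and $r(t)=v(t)-P\Phi\int_0^tg$ satisfies
\[
\|r(t)-r(t')\|_{V'}+|Er(t)-Er(t')|\le\kappa(|t-t'|).
\]
On this set of $g$, the map $g\mapsto Er$ is continuous for the uniform norms.
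\end{lemma}

\begin{proof}
Here ``bounded'' means uniformly in $g$ and $T$. The force $F=f+\Phi g$ is bounded in $L^1(0,T;W^{1,\infty})$. By the energy inequality, $v$ is bounded in $L^\infty(L^2)\cap L^2(H^1)$, and hence in $L^4(L^4)$. So $r_t$ is bounded in $L^2(V')$, and
\begin{equation}\label{holder}
\|r(t)-r(t')\|_{V'}\le C|t-t'|^{1/2}.
\end{equation}

Next we bound $\omega=\curl v$ in $L^\infty(0,T;L^4_{\rm loc})$. In distributions, $\omega_t+\nabla\cdot(v\omega)-\nu\Delta\omega=\curl F$. Let $\eta\in C_c^\infty(\Omega)$ and $\zeta=\eta\omega$. Let $\Gamma$ be the kernel of $e^{\nu t\Delta}$ and let $*$ denote convolution on $\Sigma=\R^2\times(0,T)$. Duhamel's formula reads
\begin{equation}\label{duhamel}
\zeta+\nabla\Gamma*(v\zeta)=\zeta_0+\Gamma*\big(\omega\,(v\cdot\nabla\eta+\nu\Delta\eta)\big)-2\nu\nabla\Gamma*(\omega\nabla\eta).
\end{equation}
The term $\zeta_0$ comes from $\eta\omega(0)$ and $\eta\curl F$, and it is bounded in $L^\infty(0,T;L^1\cap L^\infty)$.

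Let $1<p<q<\infty$. Heat kernel bounds and the Hardy--Littlewood--Sobolev inequality in time show that $\nabla\Gamma*$ maps $L^p(\Sigma)$ to $L^q(\Sigma)$ when $\frac1q=\frac1p-\frac14$. They show the same for $\Gamma*$ when $\frac1q=\frac1p-\frac12$. So the causal operator $\mathcal K\zeta=\nabla\Gamma*(v\zeta)$ satisfies
\[
\|\mathcal K(1_J\zeta)\|_{L^q(\Sigma)}\le C\|v\|_{L^4(\Omega\times J)}\|\zeta\|_{L^q(\Sigma)},\qquad q=2,4,12,
\]
for every time interval $J$. Split $(0,T)$ into a bounded number of intervals with $C\|v\|_{L^4(\Omega\times J)}\le\frac12$. Solving on them in turn shows that $1+\mathcal K$ has a bounded inverse on $L^2(\Sigma)$ and on $L^2(\Sigma)\cap L^q(\Sigma)$.

Suppose $\omega$ is bounded in $L^p(\operatorname{supp}\eta\times(0,T))$, with $(p,q)=(2,4)$ or $(3,12)$. The right side of \eqref{duhamel} is then bounded in $L^q(\Sigma)$. It is bounded in $L^2(\Sigma)$ because the left side is. Hence $\zeta$ is bounded in $L^q(\Sigma)$. Since $\eta$ is arbitrary, we obtain local bounds for $\omega$ first in $L^4$ and then in $L^{12}$.

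All three convolved functions in \eqref{duhamel} are now bounded in $L^3(\Sigma)$. For $t\le1$, the operators $e^{\nu t\Delta}$ and $\nabla e^{\nu t\Delta}$ have norm $O(t^{-7/12})$ from $L^3$ to $L^4$. Since $t^{-7/12}\in L^{3/2}(0,1)$, H\"older's inequality bounds $\zeta$ in $L^\infty(0,T;L^4)$.

The interior div--curl estimate now bounds $v(t)$ in $W^{1,4}_{\rm loc}(\Omega)$, for every $t$ because $v\in C([0,T];L^2)$. That estimate also applies to $P\Phi y$, whose curl is the bounded function $\curl\Phi y$. Let $D$ be a union of small discs about the nodes. Then $r(t)$ is bounded in the reflexive space $Z=\{w\in PL^2:w|_D\in W^{1,4}(D)\}$.

If a bounded sequence in $Z$ tends to $0$ in $V'$, it tends to $0$ weakly in $Z$, so its nodal values tend to $0$. Thus $E$ is uniformly continuous for the $V'$ norm on bounded subsets of $Z$. With \eqref{holder} this gives $\kappa$. It also gives the last assertion, since in 2D the solution $v\in C([0,T];L^2)$ depends continuously on the force.
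\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
By \eqref{neg} there is a unit vector $\xi$ with $\xi^*G=\lambda\xi^*$ and $\re\lambda<-c$. Define $\mathcal Lw=\xi^*Ew$. Fix $\tau$, take $\chi\ge\tau$, and put
\[
e_0=u(0)-v(0),\qquad y_0=Ee_0,\qquad T=\tau/\chi,\qquad Y=e^{\tau|G|}(|y_0|+1).
\]
Let $\mathcal B$ be the closed ball of radius $Y$ in $C([0,T];\R^{2N})$. For $y\in\mathcal B$, let $v[y]$ solve the NSE with force $f+\chi\Phi y$ and initial value $v(0)$. Apply Lemma \ref{impulse} to $v[y]$ with $R=\tau Y$, and to $u$ with $g=0$. With $\kappa$ the sum of the two moduli, which is independent of $\chi$, we get
\begin{equation}\label{split}
u(t)-v[y](t)=e_0-\chi P\Phi\int_0^ty+h[y](t),\qquad \|h[y](t)\|_{V'}+|Eh[y](t)|\le\kappa(T).
\end{equation}

Let $\mathcal Sy$ be the solution $\tilde y$ of the Volterra equation
\[
\tilde y(t)+\chi G\int_0^t\tilde y=y_0+Eh[y](t).
\]
By \eqref{split}, $\mathcal Sy=y$ if and only if $y=E(u-v[y])$, and then $v[y]$ solves \eqref{CDA}. Gronwall's inequality gives
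\begin{equation}\label{gron}
|\mathcal Sy(t)-e^{-\chi tG}y_0|\le\kappa(T)\,e^{\tau|G|}.
\end{equation}

Take $\chi$ so large that $\kappa(T)<1$. Then $\mathcal S$ maps $\mathcal B$ into its interior. By Lemma \ref{impulse} it is continuous and its range is equicontinuous. Schauder's theorem gives a fixed point, hence a solution.

For an arbitrary solution $v$, put $y=E(u-v)$. By uniqueness for the 2D NSE with a given force, $v=v[y]$. So \eqref{gron} holds with $\mathcal Sy=y$ up to the first time at which $|y|=Y$, and it shows that there is no such time. Thus \eqref{split} and \eqref{gron} hold on $[0,T]$ for every solution.

As $\chi\to\infty$ we conclude, uniformly over solutions, that
\[
(u-v)(\tau/\chi)\longrightarrow e_\tau:=e_0-P\Phi\int_0^\tau e^{-tG}y_0\,dt\qquad\text{in }V'.
\]
Here $Ee_\tau=e^{-\tau G}y_0$, so $|\mathcal Le_\tau|\ge e^{c\tau}|\mathcal Le_0|$. All the $e_\tau$ lie in one finite dimensional space of continuous functions, on which $\mathcal L$ is bounded for the $L^2$ norm. Hence $\|e_\tau\|\ge2ae^{c\tau}$ with $a>0$ independent of $\tau$. On $PL^2$, the $L^2$ norm is lower semicontinuous under convergence in $V'$. The theorem follows.
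\end{proof}

\section{An explicit example}\label{s6}

The constants above were not computed. We now bound the threshold for the most common mesh.

\begin{theorem}\label{T5}
Divide the periodic unit square into squares of side $H=1/n$, with $n$ a multiple of $32$. Cut each square along the diagonal parallel to $(1,1)$. With piecewise linear nodal interpolation there is a real growth rate $s>0$ whenever
\[
\chi H^2/\nu\ge3\cdot10^4 .
\]
\end{theorem}

\begin{proof}
In Lemma \ref{bloch} take $\theta=2\pi(\frac14,-\frac1{32})$. For real $z\ge0$ the matrix $M(\theta,z)$ is real, symmetric and continuous in $z$, and it tends to $0$ as $z\to\infty$. It suffices to show that $e^TM(\theta,0)e<-1$ for $e=\theta/|\theta|$. The lowest eigenvalue then equals $-1$ at some $z>0$.

For $(i,j)\in\Z^2$ put $\alpha=i+\frac14$ and $\beta=j-\frac1{32}$, so that $\alpha+8\beta=i+8j$. By \eqref{box},
\[
e^TM(\theta,0)e=-\frac{\mu S_0}{260\,\pi^5}\sum_{i,j}t_{ij},\qquad
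t_{ij}=\frac{(i+8j)^2}{\alpha\beta(\alpha+\beta)(\alpha^2+\beta^2)^2},
\]
where $S_0=\sin\frac\pi4\,\sin\frac\pi{32}\,\sin\frac{7\pi}{32}>0.0439$. Twelve of the rational numbers $t_{ij}$, rounded down, are
\[
\begin{array}{c|cccccc}
(i,j)&(0,1)&(0,-1)&(0,2)&(0,-2)&(1,1)&(-1,-1)\\
t_{ij}&216.4&250.6&15.1&16.1&4.8&-22.3\\ \hline
(i,j)&(1,0)&(-1,0)&(1,-1)&(-1,1)&(-1,2)&(2,-1)\\
t_{ij}&-8.6&-172.1&-25.2&-136.9&-6.4&-0.4
\end{array}
\]
These add up to $131.1$. We bound the negative terms that remain. There are none with $i=0$.

If $j=0$ and $|i|\ge2$, then $|\alpha|,|\alpha+\beta|\ge\frac78|i|$, so $|t_{ij}|\le72\,i^{-4}$. If $j=-i$ and $|i|\ge2$, then $|\alpha|\ge\frac78|i|$ and $|\beta|\ge\frac{63}{64}|i|$, so $|t_{ij}|\le87\,i^{-4}$. These two families contribute at most $318(\zeta(4)-1)<26.2$ in absolute value.

If $ij(i+j)\ne0$, then $t_{ij}$ has the sign of $ij(i+j)$. Exactly one of $\pm(i,j)$ thus gives a negative term. Up to sign, $(i,j)$ is $(p,q)$, $(-p,L)$ or $(L,-q)$, with $p,q\ge1$ and $L=p+q$. In these three cases $i^2+j^2$ is at least $L^2/2$, $L^2$ and $L^2$. The negative terms with $L=2$ are in the table. For $L\ge3$ we have $i^2+j^2\ge5$, and
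\[
\alpha^2+\beta^2\ge0.787\,(i^2+j^2),\qquad
|\alpha\beta(\alpha+\beta)|\ge\tfrac34\cdot\tfrac{31}{32}\cdot\tfrac{25}{32}\,pqL,\qquad
(i+8j)^2\le65(\alpha^2+\beta^2).
\]
So $|t_{ij}|\le146/\big(pqL(i^2+j^2)\big)$. By Euler's evaluation of the double series, these terms contribute at most
\[
584\sum_{p+q\ge3}\frac1{pq(p+q)^3}=584\Big(4\zeta(5)-2\zeta(2)\zeta(3)-\frac18\Big)<39.9 .
\]

Altogether $\sum t_{ij}>131.1-26.2-39.9=65$. Hence $e^TM(\theta,0)e<-3.5\cdot10^{-5}\mu<-1$.
\end{proof}

For instance, $H=1/32$, $\nu=10^{-4}$ and $\chi=10^4$ is unstable. Such values of $\mu$ occur in practice. The pipe cavity and offset cylinder tests of \cite{JLRY} with $\chi=10^4$ have $\mu$ between about $10^5$ and $10^6$. Those tests use the $L^2$ projection, which satisfies \eqref{sign} and is not affected.

Theorem \ref{T5} also holds on the periodic cube, with the tetrahedral mesh cut out by the planes $x_i\in H\Z$ and $x_i-x_j\in H\Z$. On fields independent of $x_3$, its interpolant is the planar one.

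\section{Conclusions}\label{s7}

The sign condition of \cite{JLRY} and the bound on $\chi H^2/\nu$ of \cite{AOT} cannot both be dropped. Without them, piecewise linear nodal interpolation on a fine, uniformly refined, non-equilateral mesh destabilizes a fluid at rest. For generic initial errors it also drives the predictability horizon to zero as $\chi\to\infty$. The order of approximation does not detect this, since bilinear interpolation has the same order and has no growing mode on periodic grids. On triangles, the $L^2$ projection and the symmetrized term of \cite{GNT,JLRY} both exclude the instability.

Several cases remain open. For nodal interpolation on equilateral meshes the quartic in Lemma \ref{alias} vanishes, and we have not decided stability. We have not treated unstructured meshes or the higher order interpolants of \cite{JP}. Finally, Theorem \ref{T4} describes times of order $1/\chi$. It does not say what the nudged solution does at later times for a fixed large $\chi$.

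\end{document}
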